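# The Attainable Accuracy of the Gilbert–Johnson–Keerthi Distance Procedure in Floating-Point Arithmetic

Claude

*Autonomous unpublished manuscript*

*Abstract*—**The worst-case effect of roundoff on the Numerical Algorithm of Gilbert, Johnson, and Keerthi is determined for every fixed dimension $m\ge2$, when the algorithm starts from one point. For data of unit size and unit roundoff $u$, a stopping tolerance of order $u^{1/m}$ excludes failure and gives an error of order $u^{1/(2m)}$. Both orders are sharp in binary round-to-nearest arithmetic when points are stored by age. Thus one sixth of the working digits are guaranteed in three-dimensional space. A variant based on orthogonal factorization computes the distance to order $u^{1/3}$ in every fixed dimension.**

## I. INTRODUCTION

The procedure of Gilbert, Johnson, and Keerthi [1] is a standard tool for finding the distance between convex objects. It appears in [1] in two forms. The first assumes exact arithmetic. The second, called the Numerical Algorithm, adds a tolerance $\epsilon$, a backup procedure, and an exit which reports failure. A tolerance of about $100u$ is suggested, where $u$ is the unit roundoff, and no failure occurred in 6000 tests. In this paper we ask how many digits the Numerical Algorithm guarantees.

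For one-point initialization in $R^m$, the answer is the fraction $1/(2m)$ of the working digits. The algorithm cannot fail when $\epsilon$ exceeds a constant multiple of $u^{1/m}$, and its error is then at most $2\sqrt\epsilon$. Conversely, in binary round-to-nearest arithmetic with points stored by age, there is a single simplex on which the error is at least of order $u^{1/(2m)}$ for every tolerance. The constants depend on $m$ and are not estimated.

The key to the upper bound is that the algorithm limits the degeneracy of its own simplices. Each failed stopping test supplies an affine function which constrains all later simplices. The same functions place the two oldest vertices near the current point, and this offsets part of the cancellation in the determinant recursion of [1].

Numerical trouble with this recursion is well known in practice. Cameron [2] and van den Bergen [3] give revised implementations, the latter with additional termination tests. Montanari, Petrinic, and Barbieri [4] trace inaccuracy to nearly degenerate simplices and propose another subalgorithm, which they assess by experiment. Dyllong and Luther [5] use interval arithmetic to enclose the result. Exact evaluation of signs [6] avoids the difficulty at the cost of longer numbers, and explicit floating-point failures of other geometric algorithms are collected in [7]. We know of no earlier a priori accuracy bound, upper or lower, for the algorithm of [1].

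Section II specifies the arithmetic and the algorithm, and Section III estimates the errors of the recursion. Section IV gives the upper bound. Section V shows that it is sharp and that two natural safeguards cannot raise the exponent above $1/(2m-2)$. Section VI contains a double-precision example, and Section VII treats the orthogonal variant. The longer proofs are in the appendices.

## II. THE ARITHMETIC AND THE ALGORITHM

Each arithmetic operation is rounded separately, with relative error at most $u$. Comparisons are exact, and there is no overflow or underflow.

Let $K$ be a compact convex subset of the unit ball of $R^m$, $m\ge2$, and let $\nu(K)$ be its point nearest the origin. For two objects, $K$ is their set difference, suitably scaled. Given a floating-point vector $x$, a *support routine* returns a floating-point vector $s$ with

$$|s|\le1,\qquad \operatorname{dist}(s,K)\le\kappa u,\qquad x\cdot s\le\min_{y\in K}x\cdot y+\kappa u|x|. \tag{1}$$

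Initial points satisfy the first two conditions. For a polytope with floating-point vertices, enumeration of the vertices gives (1) with $\kappa=O(m)$. Except in Appendix II, the positive constants $C,c$ and those implied by $O(\cdot)$ depend only on $m$ and $\kappa$.

Let $S$ be an ordered set of at most $m+1$ points $y_i$. We identify points with their indices and put $G_{ij}=y_i\cdot y_j$. With $f$ the first index of $S$, Johnson's recursion [1, eq. (30)] is

$$\Delta_i(\{y_i\})=1,\qquad \Delta_j(S\cup\{y_j\})=\sum_{i\in S}\Delta_i(S)(G_{if}-G_{ij}),\qquad \Delta(S)=\sum_{i\in S}\Delta_i(S). \tag{2}$$

Computed values are written $\hat G_{ij}=\hat G_{ji}$ and $\hat\Delta_i(S)$. Call $S$ *positive* if every $\hat\Delta_i(S)>0$. For such a set, define the exact convex combination

$$x^\circ(S)=\sum_i\hat\Delta_i(S)y_i\Big/\sum_i\hat\Delta_i(S).$$

The algorithm uses three quantities:

- $x(S)$ is the floating-point evaluation of $x^\circ(S)$, so $x(S)=x^\circ(S)+O(u)$.
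- $F(S)$ is the squared distance computed from [1, eq. (33)], so $F(S)=x^\circ(S)\cdot y_f+O(u)$.
- $N(S)$ is the squared distance used to check descent. It is either $F(S)$ throughout or the computed $x(S)\cdot x(S)$ throughout. Our results hold for both choices.

For a given ordered set, these quantities are always evaluated in the same way.

Given a set $V$, the *Subalgorithm* looks for a positive $S\subset V$ such that $\hat\Delta_j(S\cup\{y_j\})\le0$ for all $y_j\in V\setminus S$. The *Backup Procedure* returns a positive $S\subset V$ minimizing $F(S)$. In this notation the algorithm of [1, Section VI] reads as follows.

*Numerical Algorithm:*

1) Let $V$ be the set of initial points.
2) Obtain $S\subset V$ from the Subalgorithm or, if it finds none, from the Backup Procedure.
3) Put $x=x(S)$ and obtain $s$ from the support routine. If the computed $x\cdot x-x\cdot s$ is at most $\epsilon$, output $x$ and report success.
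4) If $|S|\le m$, and either this is the first iteration or $N(S)$ is below its value in the preceding iteration, put $V=S\cup\{s\}$ and go to step 2).
5) If $S$ came from the Backup Procedure, output $x$ and report failure.
6) Obtain $S$ from the Backup Procedure and go to step 3).

## III. PRELIMINARIES

Write $z(S)=\nu(\operatorname{aff}S)$. For $y\in\operatorname{aff}S$ we have

$$z(S)\cdot y=|z(S)|^2,\qquad |y|^2=|z(S)|^2+|y-z(S)|^2.$$

We use the following facts from [1, Appendix II]. Up to sign, $\Delta_i(S)$ is the determinant with entries $G_{jl}-G_{fl}$, where $j\in S\setminus\{f\}$ and $l\in S\setminus\{i\}$. It does not depend on the ordering of $S$, and

$$\sum_{i\in S}\Delta_i(S)(G_{ij}-G_{il})=0,\qquad j,l\in S. \tag{3}$$

The number $\Delta(S)$ is the Gram determinant of the edge vectors at one point of $S$. Hence, for any listing of $S$, it is the product of the squared distances of the points from the affine hulls of their predecessors. If $\Delta(S)>0$, then $z(S)$ has affine weights $\Delta_i(S)/\Delta(S)$, and

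$$\Delta_j(S\cup\{y_j\})=\Delta(S)\,z(S)\cdot(z(S)-y_j). \tag{4}$$

*Lemma 1:* Let $S$ lie in the unit ball, and put $z=z(S)$. There is a constant $C_1$ for which the following hold.

a) $|\hat\Delta_j(S)-\Delta_j(S)|\le Cu\prod_{i\ne j}|y_i|\le Cu$.

b) If $S$ is positive and $\Delta(S)\ge C_1u$, the weights of $z$ have magnitude at most 2. Moreover, $x(S)-z$, $F(S)-|z|^2$, and $N(S)-|z|^2$ are $O(u/\Delta(S))$.

c) Suppose in addition that two points of $S$ are within $R\ge\sqrt u$ of $z$, and put $e=u+uR^2/\Delta(S)$. Then $x(S)-z=O(\sqrt u+e)$, while $F(S)-|z|^2$ and $N(S)-|z|^2$ are $O(e)$.

*Proof:* Unrolling (2) expresses $\Delta_j(S)$ as a sum of boundedly many products. Each product has exactly one factor $G_{il}-G_{il'}$ for every $i\in S\setminus\{j\}$, with $l,l'\in S$. The computed value is the same sum with $\hat G$ in place of $G$ and each product multiplied by $1+O(u)$. Since $|\hat G_{il}-G_{il}|\le Cu|y_i||y_l|$, part a) follows. Under the assumptions of b), the weights of $x^\circ(S)$ and $z$ therefore differ by $O(u/\Delta(S))$, which proves b).

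For c), let $\tilde\Delta_j$ result from applying (2) exactly to $\hat G$, and let $\tilde x=\sum\tilde\Delta_jy_j/\sum\tilde\Delta_j$. As in b), its weights are bounded. The polynomial identity (3) holds for all positive definite matrices, hence for all symmetric matrices. Applied to $\hat G$, it gives $\tilde x\cdot(y_j-y_l)=O(u)$. Summing first with the weights of $z$, and then with those of $\tilde x$, we obtain

$$\tilde x\cdot y_j=|z|^2+O(u),\qquad |\tilde x-z|^2=O(u).$$

Put $\rho_i=|y_i-z|\le2$. Because $G_{il}-G_{il'}=(y_i-z)\cdot(y_l-y_{l'})$, the unrolled recursion gives

$$|\hat\Delta_j-\tilde\Delta_j|\le Cu\prod_{i\ne j}(\rho_i+u).$$

Consequently,

$$|x^\circ-\tilde x|=\frac{\big|\sum_j(\hat\Delta_j-\tilde\Delta_j)(y_j-\tilde x)\big|}{\sum_j\hat\Delta_j}\le\frac{Cu}{\Delta(S)}\prod_{i\in S}(\rho_i+\sqrt u)\le Ce.$$

Thus $x^\circ\cdot y_j=|z|^2+O(e)$ for every $j\in S$. Averaging with the weights of $x^\circ$ gives $|x^\circ|^2=|z|^2+O(e)$. This proves c). ∎

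## IV. A SAFE TOLERANCE

*Theorem 1:* Let $m\ge2$, assume (1), and start the Numerical Algorithm from one point. There is a constant $C$ such that, whenever

$$Cu^{1/m}\le\epsilon\le1,$$

the algorithm reports success after finitely many iterations and $|x-\nu(K)|\le2\sqrt\epsilon$. The order of the points, and the order in which subsets are tested, are arbitrary.

We give the geometric part of the proof here and finish it in Appendix I. Put $\tau=u/\epsilon^m$, which may be assumed smaller than any required constant. Note that $u\le\tau\epsilon^2$.

Suppose iterations $0,\dots,k$ have passed step 4), with sets $S_l$ and support points $s_l$. Write $x_l=x(S_l)$, $z_l=z(S_l)$, and $\beta=10^{-3}$. Our induction hypothesis is that, for $l\le k$,

$$|x_l-z_l|\le\beta\epsilon,\qquad \big|N(S_l)-|z_l|^2\big|\le\beta\epsilon^2, \tag{5}$$

$$\Delta(T)\ge(\epsilon/10)^{|T|-1}\quad\text{for all nonempty }T\subset S_l. \tag{6}$$

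Both statements hold for the singleton $S_0$.

Define $\phi_l(y)=z_l\cdot(z_l-y)$ and $g_l=\phi_l(s_l)$. The function $\phi_l$ vanishes on $S_l$ and has Lipschitz constant at most 1. On the unit ball it differs from $x_l\cdot(x_l-y)$ by at most $4\beta\epsilon$. Let $V=S_k\cup\{s_k\}$. The failed stopping tests and (1) imply

$$g_l\ge\epsilon/2,\qquad \phi_l\le g_l+9\beta\epsilon\ \text{ on }\operatorname{co}V. \tag{7}$$

In particular, $V$ is affinely independent and $|z_k|\ge\epsilon/4$.

Call $S\subset V$ *competitive* if $z(S)$ is within $\epsilon/4$ of $\operatorname{co}V$ and $|z(S)|^2\le|z_k|^2+\epsilon/4$.

*Lemma 2:* Let $S$ be competitive, with $r+1\ge2$ points. Then all its nonempty subsets satisfy the inequality in (6), and two of its points are within

$$C\big(\Delta(S)/\epsilon^{r-1}\big)^{1/2}$$

of $z(S)$.

*Proof:* Put $z=z(S)$ and let $l\le k$. By (7), $\phi_l(z)\le2g_l$. By (5) and the descent of $N$, $|z|^2-|z_l|^2\le g_l$. The identity

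$$|z_l-z|^2=2\phi_l(z)+|z|^2-|z_l|^2$$

now gives

$$|\phi_l(z)|\le2g_l,\qquad |z_l-z|^2\le5g_l. \tag{8}$$

List $S$ as $y_0,\dots,y_r$, oldest first, where age is counted from the most recent entry. For $i\ge1$ there is an $l$ with $y_i=s_l$ and $y_0,\dots,y_{i-1}\in S_l$. Let $\psi_i$ be the restriction of $\phi_l/g_l$ to $\operatorname{aff}S$. Then $\psi_i(y_i)=1$ and $\psi_i(y_j)=0$ for $j<i$.

Since $z$ is orthogonal to the directions of $\operatorname{aff}S$, the gradient of $\psi_i$ is the projection of $(z-z_l)/g_l$ on those directions. By (7) and (8), its length is at most $\sqrt{10/\epsilon}$. Thus $y_i$ is at least $\sqrt{\epsilon/10}$ from the affine hull of its predecessors, which proves the first assertion.

In orthonormal coordinates on $\operatorname{aff}S$, let $A$ have these gradients as rows. The product $A[y_1-y_0,\dots,y_r-y_0]$ is unit triangular, so $|\det A|=\Delta(S)^{-1/2}$. The cofactor formula gives

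$$\|A^{-1}\|\le C\big(\Delta(S)/\epsilon^{r-1}\big)^{1/2}.$$

By (8), the entries of $A(z-y_0)$ have magnitude at most 2. Also, $A(y_1-y_0)$ is the first unit vector. The second assertion follows for $y_0$ and $y_1$. ∎

When Lemma 2 is substituted in Lemma 1c), the determinant cancels and $e=O(u/\epsilon^{r-1})$. Thus every positive competitive set with at most $m$ points satisfies

$$x(S)-z(S)=O(\sqrt\tau\,\epsilon),\qquad F(S),\,N(S)=|z(S)|^2+O(\tau\epsilon^2). \tag{9}$$

This is also true for singletons. An exact iteration lowers the squared distance by at least a constant times $\epsilon^2$, so these errors cannot conceal the descent. Appendix I deals with noncompetitive sets, full simplices, and incorrect signs.

## V. SHARPNESS OF THE EXPONENT

In this section the arithmetic is binary with a $p$-bit significand, $u=2^{-p}$, and rounding is to nearest. Points are stored by age, either oldest first or newest first, and the examples may depend on which rule is used. Support points are found by enumeration. The initial point is the one recommended in [1], namely the output of the support routine at the centroid of the vertices.

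*Theorem 2:* For every $m\ge2$ and all sufficiently small $u$, there is a simplex $K$ in the unit ball, with floating-point vertices, such that:

1) $K$ contains the ball of radius $cu^{1/(2m)}$ about the origin;
2) for every $\epsilon\ge0$, the Numerical Algorithm outputs a point with $|x|\ge cu^{1/(2m)}$;
3) for every $\epsilon\le cu^{1/m}$, it reports failure.

Together, Theorems 1 and 2 show that a significand of $2mb+O(1)$ bits is necessary and sufficient to guarantee a distance error of at most $2^{-b}$.

Two safeguards suggest themselves. One is to declare contact as soon as a set of $m+1$ points is selected. The other is to use the computed $x(S)\cdot x(S)$ in place of both $F(S)$ and $N(S)$. Call the result the *Amended Algorithm*.

*Theorem 3:* For every $m\ge3$ and all sufficiently small $u$, there is a simplex in the unit ball, with floating-point vertices and with the origin in its interior, on which the Amended Algorithm outputs $|x|\ge cu^{1/(2m-2)}$ for every $\epsilon\ge0$.

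Both theorems are proved in Appendix II. The simplices are needles of length about 1 and width about $\sqrt\delta$. A determinant belonging to $r+1$ vertices has order $\delta^{r-1}$, whereas an error of order $u$ made at three vertices keeps that order through the rest of the recursion.

## VI. AN EXAMPLE IN DOUBLE PRECISION

With the tolerance suggested in [1], the error can be comparable to the size of the object. Let $u=2^{-53}$, $\sigma=2^{-16}$, and $\delta=\sigma^2$. Consider the tetrahedron with vertices

$$y_0=(2,\sigma,\sigma),\quad y_1=(-3,0,2\sigma),\quad y_2=(-1,0,-\sigma),\quad y_3=(1,-4\sigma,\sigma).$$

Since $20y_0+4y_1+33y_2+5y_3=0$, its distance from the origin is zero. We leave the data unscaled, so the threshold in step 3) is $\epsilon D^2$, where $D=\max|y_i|\approx3$. Points are stored oldest first.

The rounding can be followed by hand. Inner products and the determinants for pairs are exact. In the determinants for triples, each product loses exactly its $\delta^2$ term. For instance,

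$$\Delta_2(\{y_0,y_1,y_2\})=(15+2\delta)(6+3\delta)+10(-9+4\delta)$$

equals $97\delta+6\delta^2$ but is computed as $97\delta$. The last level of (2) incurs no further rounding. Table I lists the results.

TABLE I. COMPUTED DETERMINANTS

| Indices in $S$ | Values of $\hat\Delta_i(S)$ |
|---|---|
| 0, 1, 2 | $(65,\ 11,\ 97)\,\delta$ |
| 0, 1, 3 | $(283,\ 215,\ 79)\,\delta$ |
| 0, 2, 3 | $(56,\ 128,\ 16)\,\delta$ |
| 1, 2, 3 | $(-32,\ 146,\ 50)\,\delta$ |
| 0, 1, 2, 3 | $(40,\ 48,\ 1551,\ 325)\,\delta^2$ |

The exact values for the last row are $(1240,248,2046,310)\,\delta^2$.

Let $\epsilon\le10^{-11}$, which includes $\epsilon=100u$. The algorithm starts at $y_0$ and adds $y_1,y_2,y_3$ in turn. The first three values tested in step 3) are approximately $10$, $3.9\delta$, and $1.7\delta$, all above the threshold. The Subalgorithm then selects the whole tetrahedron, and the first coordinate of $x$ is $-1290/1964$, up to roundoff.

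The Backup Procedure makes the same selection. Indeed, the tetrahedron has $F\approx-1.31$, while the other positive subsets have $F\ge-O(\delta)$. The algorithm therefore reports failure and outputs a distance of about **0.657**.

If all four vertices are supplied as initial points, the same output results for every $\epsilon\le0.1$. Thus the one-point initialization in Theorem 1 cannot simply be dropped.

## VII. AN ORTHOGONAL VARIANT

The dependence of the exponent on $m$ disappears if (2) is replaced by orthogonal factorization, as is customary in nonnegative least squares [8]. The stopping test must also be rescaled.

*Orthogonal Algorithm:* Given a tolerance $\alpha$ and a set $V$ of at most $m+1$ initial points, perform the following steps.

1) For every nonempty $S=\{y_0,\dots,y_r\}\subset V$, minimize $|y_0+\sum_{i\ge1}\lambda_i(y_i-y_0)|$ by Householder factorization. Compute $\lambda_0=1-\sum_{i\ge1}\lambda_i$ and the point $\sum\lambda_iy_i$.
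2) Discard $S$ if the triangular factor is singular, if a weight is negative, or if $|S|=m+1$ and the computed norm exceeds $\alpha$.
3) Select a remaining $S$ whose point $x$ has least computed norm, and obtain $s$ from the support routine.
4) Stop if $|x|\le\alpha$ or $x\cdot x-x\cdot s\le\alpha|x|$, as computed. Otherwise put $V=S\cup\{s\}$ and go to step 1).

*Theorem 4:* Assume (1) and $Cu^{1/3}\le\alpha\le1$, with $C$ sufficiently large. For every initial set, the Orthogonal Algorithm stops with $\big||x|-|\nu(K)|\big|\le2\alpha$.

*Proof:* We use the backward error results [9, Theorems 19.4 and 20.3]. For affinely independent $S$, they supply a set $\tilde S$ obtained by moving each point by $O(u)$. If the computed factor is singular, $\tilde S$ is affinely dependent. Otherwise $\tilde S$ is independent, and the computed $\lambda_1,\dots,\lambda_r$ are exact weights of $z(\tilde S)$.

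If such an $S$ is retained, its point has norm at most $|\nu(\operatorname{co}S)|+O(u)$. A set of $m+1$ points which passes the first two tests in step 2) has $z(\tilde S)=0$ and so passes the third. Hence, if $S$ is discarded, either $\tilde S$ is dependent or some weight of $z(\tilde S)$ is at most $O(u)$. In both cases a proper subset $T$ satisfies

$$|\nu(\operatorname{co}T)|\le|\nu(\operatorname{co}S)|+O(u).$$

Such a $T$ also exists when $S$ is dependent, by Carathéodory's theorem. Singletons are retained, so induction shows that step 3) yields $|x|\le|\nu(\operatorname{co}V)|+O(u)$. Also, $x$ is within $O(u)$ of the convex hull of the selected set.

If step 4) does not stop, then $|x|\ge\alpha/2$ and $g=x\cdot(x-s)\ge\alpha|x|/2$. The line-search estimate of [10] applies. The point $x+(g/5)(s-x)$ is within $O(u)$ of the next hull, and its norm is at most

$$|x|-\frac{g^2}{10|x|}\le|x|-\frac{\alpha^3}{80}.$$

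This decrease dominates the $O(u)$ errors, so the algorithm stops.

At termination, $|\nu(K)|\le|x|+O(u)$. Either stopping condition, together with (1), gives $|\nu(K)|\ge|x|-\alpha-O(u)$. ∎

## VIII. CONCLUSION

Under the conventions of Section V, the Numerical Algorithm has a tolerance threshold of order $u^{1/m}$ and a best worst-case error of order $u^{1/(2m)}$. The unfavorable objects are very thin, so these results are consistent with the good behavior observed in [1].

We have not determined the exact exponent of the Amended Algorithm, nor shown that the exponent $1/3$ in Theorem 4 is sharp. The lower bounds concern recursion (2) and make no claim about other subalgorithms, such as that of [4].

## APPENDIX I. PROOF OF THEOREM 1

We continue the induction of Section IV, writing $s=s_k$ and $g=g_k$.

*Lemma 3:* Let $S\subset V$ be positive, with $|S|\le m$. If $F(S)$ or $N(S)$ is at most $|z_k|^2+\beta\epsilon^2$, then $S$ is competitive.

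*Proof:* It suffices to show that $\Delta(S)\ge c\epsilon^{m-1}$, since the errors in Lemma 1b) are then $O(\tau\epsilon)$. This is clear for singletons and follows from (6) for subsets of $S_k$.

Otherwise $S=T\cup\{s\}$, where $T\subset S_k$ is nonempty and $\Delta(T)\ge c\epsilon^{m-2}$. Write $s=y+hv$, where $y$ is the projection of $s$ on $\operatorname{aff}T$, $h>0$, and $|v|=1$. Then $g=-h\,z_k\cdot v$, so $h\ge\epsilon/2$ and

$$\Delta(S)=\Delta(T)h^2\ge c\epsilon^m.$$

Thus Lemma 1b) applies, with errors $O(\tau\epsilon^2/h^2)$.

We have $z(S)=z(T)-(z(T)\cdot v)v$. Since the weight of $s$ has magnitude at most 2, $|z(T)\cdot v|\le2h$. With $b=|z(T)-z_k|$, it follows that

$$g\le h(2h+b),\qquad |z(S)|^2\ge|z_k|^2+b^2-4h^2.$$

Suppose $b>4h$. Then $\epsilon\le4hb\le b^2$, and the errors are $O(\tau b^2)$. Both $F(S)$ and $N(S)$ are then at least $|z_k|^2+b^2/2$, contrary to the hypothesis. Hence $b\le4h$ and $h^2\ge\epsilon/12$, as required. ∎

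*Lemma 4:* Suppose $|V|=m+1$, and either $V$ is positive or $0\in\operatorname{co}V$. Then $\Delta(V)\ge c\epsilon^m$ and

$$\eta:=\frac{u}{\Delta(V)}\prod_{y\in V}|y|\le C\tau\min\{\epsilon,|z_k|^2\}.$$

If $V$ is positive, then $x(V)$ passes the test in step 3), and $F(V)\le|z_k|^2-\epsilon^2/32$.

*Proof:* The vector $z_k$ is normal to the hyperplane $\operatorname{aff}S_k$. Hence

$$\Delta(V)=\Delta(S_k)g^2/|z_k|^2,\qquad \Delta_s(V)=\Delta(S_k)g\ge c\epsilon^m.$$

Under either hypothesis, every $\Delta_i(V)\ge-Cu$. Thus $\Delta(V)\ge\Delta_s(V)/2$, and so $|z_k|^2\le2g$.

Put $R^2=\Delta(S_k)/\epsilon^{m-2}\ge c\epsilon$. The set $S_k$ is competitive by (5). Lemma 2 shows that two of its points have norm at most $CR+|z_k|$. Therefore

$$\eta\le C\tau\epsilon^2\Big(1+\frac{|z_k|^2}{R^2}\Big)\frac{|z_k|^2}{g^2}\le C\tau\,\frac{\epsilon|z_k|^2}{g}.$$

The bound on $\eta$ follows from $2g\ge\max\{\epsilon,|z_k|^2\}$.

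Now let $V$ be positive. Since $\sum\Delta_i(V)y_i=0$, Lemma 1a) shows that $x(V)$ and $F(V)$ are $O(\eta+u)$. The value tested in step 3) is thus $O(\tau\epsilon)$. Moreover, $|z_k|\ge\epsilon/4$ gives

$$F(V)\le|z_k|^2/2\le|z_k|^2-\epsilon^2/32.\qquad∎$$

*Lemma 5:* Some positive $S\subset V$ satisfies $F(S)\le|z_k|^2-\epsilon^2/32$.

*Proof:* By Lemma 4, we may assume that $V$ is not a positive set of $m+1$ points. The point $x^\circ=x^\circ(S_k)$ satisfies

$$|x^\circ|^2\le|z_k|^2+4\beta^2\epsilon^2,\qquad x^\circ\cdot(x^\circ-s)\ge\epsilon/2.$$

Considering $x^\circ+(\epsilon/8)(s-x^\circ)$, we obtain

$$|\nu(\operatorname{co}V)|^2\le|z_k|^2-\epsilon^2/20.$$

Let $S$ be the vertex set of the face whose relative interior contains $\nu(\operatorname{co}V)$. Then $z(S)=\nu(\operatorname{co}V)$ and $S$ is competitive. If $S$ is not positive, choose $i$ with $\hat\Delta_i(S)\le0$, and let $\lambda_i>0$ be the exact weight of $y_i$.

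If $|S|\le m$, Lemmas 1a) and 2 give $\lambda_i=O(\tau\epsilon)$. If $|S|=m+1$, then $z(S)=0$, and Lemmas 1a) and 4 give $\lambda_i=O(\tau)$ and $\lambda_i|y_i|=O(\tau\epsilon)$. In both cases the point

$$\frac{z(S)-\lambda_iy_i}{1-\lambda_i}\in\operatorname{co}(S\setminus\{y_i\})$$

is within $O(\tau\epsilon)$ of $z(S)$. Its squared norm therefore exceeds $|z(S)|^2$ by $O(\tau^2\epsilon^2)$.

Replace $S$ by the vertex set of the face whose relative interior contains $\nu(\operatorname{co}(S\setminus\{y_i\}))$. This set is again competitive. Singletons are positive, so at most $m$ replacements produce a positive competitive set with at most $m$ points and

$$|z(S)|^2\le|z_k|^2-\epsilon^2/20+O(\tau^2\epsilon^2).$$

The result follows from (9). ∎

We now complete the induction. If the Backup Procedure is called, its choice $S$ satisfies the inequality of Lemma 5. If $|S|=m+1$, Lemma 4 shows that step 3) reports success. Otherwise Lemma 3, (9), and (5) give $N(S)<N(S_k)$, so either step 3) reports success or step 4) is passed. Thus failure is not reported.

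Any set which passes step 4), from either procedure, is positive and has

$$N(S)<N(S_k)\le|z_k|^2+\beta\epsilon^2.$$

It is competitive by Lemma 3. For small $\tau$, (9) and Lemma 2 give (5) and (6) for $S_{k+1}$. None of the constants depends on $k$.

The numbers $N(S_k)$ form a strictly decreasing sequence of floating-point numbers in $[\epsilon^2/32,2]$. Hence the algorithm terminates.

Finally, the output $x$ is within $O(u)$ of some $x'\in K$. By (1) and the successful test,

$$\max_{y\in K}x'\cdot(x'-y)\le\epsilon+O(u).$$

The left side bounds $|x'-\nu(K)|^2$ by [1, Theorem 1]. Thus $|x-\nu(K)|\le2\sqrt\epsilon$. ∎

## APPENDIX II. PROOFS OF THEOREMS 2 AND 3

We use the vertices

$$y_i=(t_i+\Lambda\delta^n,\ \sigma w_i),\qquad i=0,\dots,m,\qquad \delta=\sigma^2. \tag{10}$$

The $t_i$ are distinct nonzero integers, the $w_i$ are integer vectors in $R^{m-1}$, and $\Lambda$ and $n\ge1$ are integers. These data are fixed as $u\to0$, and implied constants may depend on them. A final scaling by a fixed power of two puts the simplex in the unit ball and does not affect the rounding.

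### A. The Rounding Errors

The determinant defining $\Delta_i(S)$ is that of a matrix of rank at most one plus $\delta$ times a matrix independent of $t$. For $|S|\ge2$ it follows that

$$\Delta_i(S)=\delta^{|S|-2}\big(P_i(S;t+\Lambda\delta^n\mathbf 1)+\delta Q_i(S)\big), \tag{11}$$

where $P_i$ is a polynomial in $(t,w)$, $Q_i$ is a polynomial in $w$, and $\mathbf 1=(1,\dots,1)$. Write $P_i(S)=P_i(S;t)$ and $P(S)=\sum_iP_i(S)$. For a triple $S=\{i,j,l\}$, the Gram determinant and (3) give the identities

$$P(S)=\big|(t_j-t_i)(w_l-w_i)-(t_l-t_i)(w_j-w_i)\big|^2,\qquad \sum_{a\in S}P_a(S)t_a=0. \tag{12}$$

Define a polynomial $M(S)$ by $M(S)=P(S)$ for triples and

$$M(S)=\sum_{j\in S}M(S\setminus\{j\})(t_{f(j)}-t_j)t_j,\qquad |S|\ge4, \tag{13}$$

where $f(j)$ is the first index of $S\setminus\{j\}$.

*Lemma 6:* For all small $u$ there is a power of two $\sigma$, with $cu\le\delta^{n+1}\le u$, such that the vertices (10) are floating-point vectors and every $\hat\Delta_i(S)-\Delta_i(S)$ is $O(\delta^{n+1})$. Moreover, for $|S|\ge3$ and $j\notin S$,

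$$\sum_{i\in S}(\hat\Delta_i(S)-\Delta_i(S))t_i=\mu(S)\delta^{n+1}+O(\delta^{n+2}), \tag{14}$$

$$\hat\Delta_j(S\cup\{j\})-\Delta_j(S\cup\{j\})=\mu(S)(t_f-t_j)\delta^{n+1}+O(\delta^{n+2}), \tag{15}$$

where $\mu(S)-\Lambda M(S)$ is independent of $\Lambda$ and $u$. No $M(S)$ is the zero polynomial.

*Proof:* Carry out the calculations for $|S|\le3$ formally with integer polynomials in $\delta$, deleting powers above $\delta^n$ after each operation. Let $B\ge1$ bound the sum of the absolute coefficients of every polynomial encountered, before or after deletion. Choose the largest power of two $\sigma$ for which $B\delta^{n+1}\le u/4$.

For small $u$ we have $Bu\le\delta^n$. Every truncated polynomial is then a floating-point number, since it is a multiple of $\delta^n$ of magnitude at most $B$. A polynomial with nonzero constant term rounds to its truncation, because the local spacing is at least $u$ and the deleted part is at most $u/4$.

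Only two kinds of operation create powers above $\delta^n$. Products of first coordinates have constant term $t_it_j$. Products in (2) which extend a pair $\{i,l\}$ by $j$ have constant term $t_l(t_l-t_i)t_i(t_f-t_j)$. All these terms are nonzero. Hence the formal and floating-point calculations agree, and for $|S|\le3$ the computed determinants are the exact ones truncated after $\delta^n$.

Let a prime denote differentiation with respect to $t$ in the direction $\mathbf 1$. By (11), the coefficient of $\delta^{n+1}$ in the error for a triple is $-\Lambda P_i'$, with an additional $-Q_i$ if $n=1$. Differentiating the second identity in (12) gives $\sum P_i't_i=-P$. This proves (14) for triples.

For $|S|\ge3$, the determinants are $O(\delta)$. Thus rounding at later levels, including the errors in $\hat G$, contributes only $O(u\delta)=O(\delta^{n+2})$. Since

$$G_{if}-G_{ij}=t_i(t_f-t_j)+O(\delta),$$

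equation (14) implies (15). Multiplying (15) by $t_j$ and summing gives (14) at the next level, in accordance with (13).

Finally, set $t_i=2$ at the first index of $S$ and $t_i=1$ elsewhere. Let $w_i$ be a unit vector at the second index and zero elsewhere. By (12), (13), and induction, $M$ is positive on subsets containing both indices and zero on the others. Hence $M(S)\not\equiv0$. ∎

### B. The Choice of the Simplex

Write $Y_r=\{y_0,\dots,y_r\}$. We require the following open conditions on $(t,w)$.

a) The largest $t_i$ is $t_0>0$ and the smallest is $t_1<0$, each attained once, and $\sum t_i<0$.

b) $P_i(Y_r)>0$ for $0\le i\le r$ and $1\le r\le m$.

c) For $1\le r<m$, the maximum of $P_j(Y_r\cup\{y_j\})$ over $j>r$ is attained only at $j=r+1$.

d) The simplex with vertices $(t_i,w_i)$ has the origin in its interior. For some $\gamma>0$, the facet with indices $0,\dots,m-1$ crosses the last coordinate axis at a relative interior point of norm less than $2\gamma$. Every other facet is farther than $3\gamma$ from the origin.

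To see that these can be met, take $\Lambda=0$ and $t=(1,-2,0,\dots,0)$. Number the coordinates of $w_i$ from 2 to $m$. Put $q_2=\dots=q_{m-1}=1$, $q_m=\gamma<1$, and $b_j=2(m-j)+1$. Define

$$w_0=w_1=(q_2,\dots,q_m),\qquad w_j=(0,\dots,0,-b_j,q_{j+1},\dots,q_m),\quad j\ge2.$$

Then $\Delta(Y_r)$ is a positive constant times $\delta^{r-1}$. Also, $z(Y_1)=(2y_0+y_1)/3$, and for $r\ge2$,

$$z(Y_r)=\frac{b_rz(Y_{r-1})+q_ry_r}{b_r+q_r}=\sigma(0,\dots,0,q_{r+1},\dots,q_m).$$

This proves b). For $j>r\ge1$, the number $z(Y_r)\cdot y_j/\delta$ equals $\gamma^2-2-(m-j)$ if $j<m$, and $-\gamma$ if $j=m$. It increases strictly with $j$, so (4) gives c). At $\gamma=0$ the simplex is nondegenerate and the origin is a relative interior point of the distinguished facet. Hence d) holds for small $\gamma>0$.

By b) and relabeling, no $P_i(S)$ is the zero polynomial. We may therefore perturb $(t,w)$ to rational data satisfying a)–d), with the $t_i$ distinct and nonzero and all $P_i(S)$ and $M(S)$ nonzero. Clearing denominators, and scaling $\gamma$ accordingly, gives integer data.

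The map $\operatorname{diag}(1,\sigma,\dots,\sigma)$ multiplies lengths by at least $\sigma$. For small $\delta$, condition d) therefore shows that $K=\operatorname{co}Y_m$ contains a ball of radius $c\sigma$ about the origin. It also gives

$$|z(Y_{m-1})|<2\gamma\sigma,\qquad |\nu(\operatorname{co}S)|>3\gamma\sigma \tag{16}$$

for every proper subset $S\ne Y_{m-1}$ of $Y_m$. In particular, any output formed from a proper subset has norm at least $c\sigma$.

### C. Proof of Theorem 2

Take $n=m-1$, so that $\delta$ has order $u^{1/m}$. By (11) and Lemma 6, all computed signs are correct. Condition b) and [1, Theorem 3] show that the Subalgorithm, given $Y_r$, selects $Y_r$. Every positive proper subset of $Y_m$ satisfies

$$x(S)=z(S)+O(\delta^2),\qquad F(S),\,N(S)=|z(S)|^2+O(\delta^2). \tag{17}$$

By a), the algorithm starts at $y_0$ and its first support point is $y_1$. For $1\le r<m$, condition c), (4), and (17) show that the support point at $x(Y_r)$ is $y_{r+1}$. The value tested in step 3) is

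$$\delta\,P_{r+1}(Y_{r+1})/P(Y_r)+O(\delta^2). \tag{18}$$

The exact decrease $|z(Y_r)|^2-|z(Y_{r+1})|^2$ is the exact test value times the weight of $y_{r+1}$. It has order $\delta$, so (17) shows that the descent tests are passed up to $Y_{m-1}$.

If the algorithm stops before reaching $Y_m$, assertion 2) holds. By (18), it cannot stop early when $\epsilon\le c\delta$. If it reaches $Y_m$, then $\epsilon<C_0\delta$, with $C_0$ independent of $\Lambda$. Put $\omega=\mu(Y_m)/P(Y_m)$. Since $\sum\Delta_i(Y_m)y_i=0$, equation (14) gives

$$x(Y_m)=(\omega\delta,0,\dots,0)+O(\delta^{3/2}),\qquad F(Y_m)=\omega t_f\delta+O(\delta^{3/2}).$$

Because $M(Y_m)\ne0$, we can choose $\Lambda$ so that

$$\omega t_f>9\gamma^2,\qquad |\omega|\min\{t_0,-t_1\}>C_0.$$

The second inequality makes the test in step 3) fail at $x(Y_m)$, so the Backup Procedure is called. The first, with (16) and (17), makes it select $Y_{m-1}$. This reproduces the preceding iteration exactly. Step 3) fails again, there is no descent, and step 5) reports failure with $|x|\ge c\sigma$. ∎

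### D. Proof of Theorem 3

Take $n=m-2$, so that $\sigma$ has order $u^{1/(2m-2)}$. The computed signs are correct for all proper subsets of $Y_m$. The error in $x(Y_r)$ is $O(\delta^2)$ for $r\le m-2$ and $O(\delta)$ for $r=m-1$. The directly computed squared norms thus have errors $o(\delta)$. As before, the algorithm either stops on a proper subset or passes step 4) with $S=Y_{m-1}$.

In the latter case the next set $V$ is $Y_{m-1}$ or $Y_m$. By (11) and (15),

$$\hat\Delta_m(Y_m)=\delta^{m-1}\big(P_m(Y_m)+\mu(Y_{m-1})(t_f-t_m)\big)+O(\delta^m),$$

where $f$ is the first index of $Y_{m-1}$. Since $M(Y_{m-1})\ne0$, a suitable $\Lambda$ makes this negative. Then neither procedure can select $Y_m$.

By (16), every positive proper subset other than $Y_{m-1}$ has a larger computed norm than $Y_{m-1}$. Step 4) is therefore never passed again. The output comes from a proper subset and has norm at least $c\sigma$. ∎
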